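# Seeding a Two-Candidate Election with Reluctant Voters: The Approximation Threshold under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study election control by seeding in the model of Castiglioni, Ferraioli, Gatti, and Landriani. A manipulator pays for $B$ news articles, which spread by independent cascades. A voter changes her vote once the articles reaching her make up for her *reluctance*, which is at most $\delta$. The known approximation guarantee for the expected increase in the margin of victory has order $1/\delta$ and requires $\delta\le B$.

We ask how much protection reluctance really gives when there are two candidates. Let $\rho_\delta\in(0,1)$ be the root of

$$\Big(\frac12+\frac13+\dots+\frac1\delta\Big)\rho+\ln\frac1{1-\rho}=1 .$$

For every fixed $\varepsilon>0$, we give a randomized polynomial-time $(1-\varepsilon)\rho_\delta$-approximation that works for every budget. The ratio $\rho_\delta$ equals $1-1/e$ for $\delta=1$ and decays only as $1/\ln\delta$. For every fixed $\delta$ it is optimal, assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Under the same assumptions, replacing the right-hand side by a constant $\alpha\ge1$ gives the optimal ratio for a manipulator who may spend $\alpha B$. Finally, for fixed $\delta$ the barrier disappears under reoptimization: given an optimal solution, there is a randomized approximation scheme after any change to one edge.

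## 1. Introduction

Many voters get their political news from social media, where false stories circulate alongside true ones [1]. This has prompted the study of *election control through social influence*, in which a manipulator recruits a few users, called seeds, to spread information that helps her candidate.

Voters are not equally easy to persuade. One story may move an undecided voter, while a committed one needs many, possibly from several sources. One may hope that this makes an effective campaign much harder to plan. We measure this effect in elections with two candidates.

### 1.1 Main Related Works

Wilder and Vorobeychik [18] study election control under the independent cascade model [13]. With two candidates, one message converts any voter it reaches. The margin of victory can then be approximated within $1-1/e$, which is the threshold for maximum coverage [11]. Later work considers other diffusion models, voting rules, and preference domains [3, 8].

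Castiglioni *et al.* [6] introduce the model studied here. Voters have numerical scores, a seed may send several articles, and articles from different seeds add up. For $\delta\le B$ they give a greedy algorithm with ratio $\frac{B-\delta+1}{2\delta B}(1-\frac1e)$, in which every seed sends $\delta$ articles. For $B<\delta$ and at least three candidates, they rule out any approximation unless $\mathsf P=\mathsf{NP}$. They also show that two candidates make the problem as hard as Densest-$k$-Subgraph if each seed is limited to one article.

They invite improvements to their ratio, but do not ask whether it has to depend on $\delta$. For two candidates and unrestricted messages, we know of no guarantee of order better than $1/\delta$ and no hardness beyond $1-1/e$. The following example shows where the difficulty lies.

**Example 1.** Let $B=\delta$ and let all edges have probability one. Take $\delta$ disjoint stars whose centers support the manipulator's candidate, each with $m$ leaves of reluctance one. Add an isolated voter of reluctance $\delta$. One seed sending $\delta$ articles converts $m$ voters, while one article per center converts $\delta m$. If the leaves have reluctance two, however, one article per center converts nobody. Thus the size of the messages has to be chosen together with the seeds. Moreover, a voter of reluctance two is converted by two single articles but by neither alone, so the objective is not submodular.

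Thresholds cause strong inapproximability in neighboring models. In [2], the sources have capacities. In [10], a node must pass its threshold before it spreads influence. Neither feature is present here. Exact thresholds are known for *concave* coverage objectives [4, 5]. We use the linear relaxation employed there, but our all-or-nothing objective needs a different rounding.

### 1.2 Original Contributions

#### 1.2.1 Question and Motivation

We ask for the best approximation ratio with two candidates, as a function of $\delta$. The answer tells how much of an optimal manipulation is put out of computational reach by the voters' reluctance.

Write $h_\delta=1+\frac12+\dots+\frac1\delta$. For $\alpha\ge1$, let $\rho_\delta(\alpha)$ be the unique $\rho\in(0,1)$ with

$$(h_\delta-1)\,\rho+\ln\frac1{1-\rho}=\alpha, \tag{1}$$

and put $\rho_\delta=\rho_\delta(1)$. Expanding the logarithm gives $1/\rho_\delta=h_\delta+O(1/h_\delta)$.

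#### 1.2.2 Complexity Results

With two candidates, a randomized polynomial-time algorithm attains the ratio $\rho_\delta$ up to an arbitrarily small loss (Theorem 2). For fixed $\delta$, no larger constant is attainable, assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$ (Theorem 1).

| $\delta$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Ratio stated in [6], as $B\to\infty$ | 0.316 | 0.158 | 0.105 | 0.063 | 0.032 | 0.003 |
| $\rho_\delta$ | 0.632 | 0.522 | 0.460 | 0.392 | 0.319 | 0.189 |

*Table 1. The ratio of [6], which is stated for any number of candidates, and our ratio for two. The value $\rho_1$ was known [18].*

The algorithm does not need $\delta\le B$. The instances with $B<\delta$ are called *hard to manipulate* in [6]. With two candidates they admit the ratio $(1-\varepsilon)\rho_B$.

Both theorems also hold for a manipulator who spends $\alpha B$ and is compared with the optimum for budget $B$. Equation (1) is then the exact trade-off between budget and quality, under the same assumptions. The cost of reluctance, $(h_\delta-1)\rho$, is added to the usual cost of coverage, $\ln\frac1{1-\rho}$, and does not multiply it.

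Finally, the hardness results of [6] survive reoptimization, but ours does not. With two candidates and fixed $\delta$, reoptimization has a randomized approximation scheme (Theorem 3).

Our algorithm sends articles in batches whose size is at least $j$ with probability $1/j$. This is the equal-revenue distribution of pricing theory. Logarithmic losses caused by many scales are familiar from pricing and unique coverage [9]. Two steps of our analysis are integer analogues of a dominance inequality for Pareto variables due to Chen, Embrechts, and Wang [7]. Our reduction starts from a theorem of Raghavendra, Steurer, and Tulsiani [16] and combines it with a coverage test in the spirit of Feige [11].

### 1.3 Structure of the Paper

Section 2 defines the problem. Section 3 gives the hardness result, the algorithm, and some variants. Section 4 treats reoptimization, and Section 5 concludes. Appendix A proves the lemma on expansion used in the reduction.

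## 2. Model and Problem Statement

We use the model of [6] with two candidates, where $c_0$ is the manipulator's candidate and $c_1$ is the opponent. The voters are the $n$ nodes of a directed graph $G=(V,E,p)$. Voter $v$ has distinct scores $\pi_v(0),\pi_v(1)\in\mathbb N$ and votes for the candidate with the higher one.

Let $V_{c_1}$ be the set of initial supporters of $c_1$, assumed nonempty. The *reluctance* of $v\in V_{c_1}$ is $d_v=\pi_v(1)-\pi_v(0)$, and $\delta=\max_{v\in V_{c_1}}d_v$.

### 2.1 Diffusion Model

Each seed $s$ sends a message $m_s\in\mathbb Z^2$, consisting of $|m_s|=|m_s(0)|+|m_s(1)|$ articles. The *live graph* $H$ keeps each edge $e$ independently with probability $p(e)$. Let $R_H(v)$ be the set of nodes from which $v$ is reachable in $H$, including $v$ itself. Voter $v$ receives the message of each seed in $R_H(v)$ once.

### 2.2 Preference Revision

A voter adds the messages she receives to her score vector. Ties go to the candidate she initially ranked lower. The margin of victory is the number of votes for $c_0$ minus the number of votes for $c_1$.

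### 2.3 Election Control Problem

**Definition 1 (Election-Control-by-Seeding, ECS).** Given $G$, the scores, and a budget $B\ge1$, choose seeds and messages with at most $B$ articles in total so as to maximize the expected increase in the margin of victory.

A *campaign* is a vector $x\in\mathbb N^V$, meaning that $s$ sends $x_s$ articles in favor of $c_0$. Write $x(U)=\sum_{s\in U}x_s$ and $|x|=x(V)$. The expected number of converted voters is

$$f(x)=\mathbb E_H\big|\{v\in V_{c_1}: x(R_H(v))\ge d_v\}\big| .$$

**Observation 1.** With two candidates, ECS is equivalent to maximizing $f(x)$ subject to $|x|\le B$.

Indeed, a campaign $x$ increases the expected margin by $2f(x)$. Conversely, each article changes a score difference by one. Arbitrary messages therefore increase the expected margin by at most $2f(x)$, where $x_s=|m_s|$.

Let $\mathrm{OPT}=\max_{|x|\le B}f(x)$. An algorithm is a *$(\rho,\alpha)$-approximation* if its output always satisfies $|x|\le\alpha B$ and has $\mathbb E f(x)\ge\rho\,\mathrm{OPT}$. For $\alpha=1$ we call it a $\rho$-approximation.

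## 3. Seeding Complexity

### 3.1 Inapproximability Results

For a weighted undirected graph, let $A$ be the random-walk operator and $\mu$ the stationary distribution proportional to the degrees. Inner products and norms are always taken with respect to the stationary distribution. The expansion of a set $S$ is $\Phi(S)=1-\langle 1_S,A1_S\rangle/\mu(S)$.

**Definition 2 (SSEH [15]).** The Small-Set Expansion Hypothesis states that for every $\eta>0$ there is $m>0$ for which the following two cases are $\mathsf{NP}$-hard to distinguish: some set of measure $m$ has expansion at most $\eta$, or all sets of measure $m$ have expansion at least $1-\eta$.

We need a version in which the non-expanding set has disjoint translates that almost fill the space. It is proved in Appendix A.

**Lemma 1.** *Assume SSEH. For all $\eta\in(0,1)$ and $a\ge1$, there is an integer $r$ for which the following problem is $\mathsf{NP}$-hard. The input is a reversible Markov chain $T$ on a finite set $\Omega$, with stationary distribution $\nu$, and $\nu$-preserving permutations $\sigma_1,\dots,\sigma_r$ of $\Omega$. One must distinguish:*

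- ***Yes:*** *there is $P\subseteq\Omega$ such that the sets $\sigma_i^{-1}(P)$ are pairwise disjoint and $\langle1_P,T1_P\rangle\ge(1-\eta)/r$;*
- ***No:*** *every $g:\Omega\to[0,1]$ with $\mathbb E_\nu g\le a/r$ satisfies $\|Tg\|_2^2\le\eta/r$.*

**Theorem 1.** *Assume SSEH, and fix an integer $\delta\ge1$ and reals $\alpha\ge1$ and $\varepsilon>0$. Two-candidate ECS with maximum reluctance $\delta$ has no deterministic polynomial-time $(\rho_\delta(\alpha)+\varepsilon,\alpha)$-approximation unless $\mathsf P=\mathsf{NP}$, and no randomized one unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even if $B\ge\delta$, the network has two layers, and all edges have probability one.*

*Proof.* Put $\rho=\rho_\delta(\alpha)$, $\theta=1-\rho$, and $Z=1+\theta(h_\delta-1)$. Take an instance of Lemma 1 with $a=2\alpha$ and a small constant $\eta<1/(\delta+1)$. The network has a layer of *influencers* and a layer of *followers*.

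**Influencers.** Set

$$\ell=\lceil\delta^2/\eta\rceil,\qquad B_0=\lceil(\ell+1)|\Omega|/\eta\rceil,\qquad B=B_0+(\ell+1)|\Omega| .$$

Then $\delta\le B\le(1+\eta)B_0$. For each $\omega\in\Omega$, create $\lceil rB_0\,\nu(\omega)\rceil+\ell$ influencers, called the *copies* of $\omega$. They support $c_0$ and have no incoming edges.

To draw an influencer *near* $\omega$, take one step of $T$ from $\omega$ and choose a uniform copy of the state reached.

**Followers.** For each $d\in\{1,\dots,\delta\}$, define a distribution $\Pr_d$ on sets $U$ of influencers. First draw $\omega\sim\nu$.

- If $d=1$, independently draw $s_i$ near $\sigma_i(\omega)$ for $i=1,\dots,r$, and let $U=\{s_1,\dots,s_r\}$.
- If $d\ge2$, independently draw $s_1,\dots,s_d$ near $\omega$, and let $U=\{s_1,\dots,s_d\}$.

Set $w_1=1$ and $w_d=\theta r/d$ for $d\ge2$. The number $Q$ of pairs $(d,U)$ with $\Pr_d[U]>0$ is polynomial, since $r$ and $\delta$ are constants. Let $N=\lceil(Q+\alpha B)/\eta\rceil$. For each such pair, create $\lceil Nw_d\Pr_d[U]\rceil$ followers of reluctance $d$. Each has an edge of probability one from every node of $U$, and no outgoing edge.

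Define

$$F(x)=\sum_{d=1}^{\delta}w_d\,{\Pr}_d[x(U)\ge d].$$

An article placed on a follower affects only that follower. Hence every campaign with $|x|\le\alpha B$ satisfies

$$F(x)\le f(x)/N\le F(x)+\eta. \tag{2}$$

**(Yes.)** Disjointness gives $\nu(P)\le1/r$. Placing one article on every copy of every state in $P$ therefore costs at most $B$. Let $x$ be this campaign.

For $d=1$, consider the events "$\sigma_i(\omega)\in P$ and the step from $\sigma_i(\omega)$ ends in $P$". These $r$ events are disjoint, and each has probability at least $(1-\eta)/r$. Thus $\Pr_1[x(U)\ge1]\ge1-\eta$.

For $d\ge2$, a stationary step starts in $P$ and ends outside $P$ with probability $\nu(P)-\langle1_P,T1_P\rangle\le\eta/r$. So, with probability at least $(1-d\eta)/r$, we have $\omega\in P$ and all $d$ steps end in $P$. Given the steps, the chosen copies are distinct with probability at least $1-d^2/\ell\ge1-\eta$. Summing over $d$ and using (2),

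$$\mathrm{OPT}/N\ge F(x)\ge\big(1-(\delta+1)\eta\big)Z. \tag{3}$$

**(No.)** Let $|x|\le\alpha B$. Draw $\omega\sim\nu$ and then $s$ near $\omega$. Every $s_i$ in the construction has the same distribution as $s$, and each influencer has probability at most $1/(rB_0)$. Setting $t_j=r\Pr[x_s\ge j]$, we obtain

$$\sum_{j\ge1}t_j=r\,\mathbb E x_s\le\frac{\alpha B}{B_0}\le\alpha(1+\eta). \tag{4}$$

Let $g(\omega)$ be the fraction of the copies of $\omega$ that are seeds. Then $\mathbb E g=t_1/r\le2\alpha/r$, so $\|Tg\|_2^2\le\eta/r$. Note that $Tg(\omega)$ is the probability that an influencer drawn near $\omega$ is a seed.

For $d\ge2$, the event $x(U)\ge d$ requires either one index $i$ with $x_{s_i}\ge d$, or two indices whose influencers are both seeds. Therefore

$$w_d\,{\Pr}_d[x(U)\ge d]\le\frac{\theta r}{d}\left(\frac{d\,t_d}{r}+\binom d2\frac\eta r\right)\le\theta t_d+\delta\eta .$$

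For $d=1$, put $g_i=Tg(\sigma_i(\omega))$. Since $0\le e^{-z}-(1-z)\le z^2$ on $[0,1]$,

$$\Pr[x(U)=0\mid\omega]=\prod_i(1-g_i)\ge e^{-\sum_i g_i}-\sum_i g_i^2 .$$

We have $\mathbb E\sum_i g_i=t_1$ and $\mathbb E\sum_i g_i^2\le\eta$. Jensen's inequality then gives $\Pr_1[x(U)\ge1]\le1-e^{-t_1}+\eta$.

Combining these bounds with (4),

$$F(x)\le1-e^{-t_1}+\theta(\alpha-t_1)+(\alpha+\delta^2+1)\eta .$$

The concave function $t\mapsto1-e^{-t}+\theta(\alpha-t)$ is maximized at $t=\ln\frac1{1-\rho}$. By (1), its maximum is $\rho+\theta(h_\delta-1)\rho=\rho Z$. Hence

$$f(x)/N\le\rho Z+(\alpha+\delta^2+2)\eta. \tag{5}$$

For small $\eta$, the bound (3) multiplied by $\rho+\varepsilon$ exceeds the bound (5) by a positive constant. Since $f$ can be computed exactly on these networks, a deterministic approximation algorithm would distinguish the two cases. Since $f/N$ is bounded by a constant, a randomized algorithm would exceed (5) with constant probability in the Yes case, and never in the No case. ∎

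As $\rho_\delta\to0$, the same assumptions exclude every constant ratio when $\delta$ is unbounded. This remains true for $B<\delta$, since one can add an isolated voter of reluctance $B+1$.

### 3.2 Approximation Results

The reduction suggests what an optimal algorithm should do. Per unit of fractional budget, it should send batches of size at least $j$ at rate $\rho/j$ for $j\ge2$, and nonempty batches at rate $\ln\frac1{1-\rho}$. These rates sum to the left-hand side of (1). The next lemma shows that they suffice on every instance.

Let $W$ be a positive integer random variable with $\Pr[W\ge j]=1/j$ for all $j\ge1$, and put

$$\psi(u)=\ln\frac1{1-u}-u=\sum_{i\ge2}\frac{u^i}{i}.$$

**Lemma 2.** *Let $\rho\in(0,1)$, let $D\ge1$ be an integer, and let $y\in\mathbb R_{\ge0}^V$. Independently for each $s$, let $X_s$ be the sum of a $\mathrm{Poisson}(\rho y_s)$ number of independent copies of $\min\{W,D\}$ and an independent $\mathrm{Poisson}(\psi(\rho)y_s)$ variable. Then*

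$$\mathbb E X_s=\Big((h_D-1)\rho+\ln\tfrac1{1-\rho}\Big)y_s,\qquad \operatorname{Var}X_s\le\rho\Big(2D+\ln\tfrac1{1-\rho}\Big)y_s .$$

*Moreover, for every $U\subseteq V$ and every $d\in\{1,\dots,D\}$,*

$$\Pr[X(U)\ge d]\ge\rho\,\min\{1,\,y(U)/d\}. \tag{6}$$

*Proof.* The claims on moments follow from $\mathbb E\min\{W,D\}=h_D$, from $\mathbb E\min\{W,D\}^2=\sum_{j\le D}(2j-1)/j\le2D$, and from $\psi(\rho)\le\rho\ln\frac1{1-\rho}$. We prove (6) in three steps. Below, $W_1,W_2,\dots$ are independent copies of $W$.

**Step 1.** For integers $k\ge0$ and $j\ge1$,

$$\Pr[W_1+\dots+W_k\ge j]\ge\min\{1,k/j\}. \tag{7}$$

This is clear if $k\ge j$. If $k<j$, a sum below $j$ forces every $W_i\le j-k$. By Bernoulli's inequality, the latter event has probability

$$\Big(1+\frac1{j-k}\Big)^{-k}\le\Big(1+\frac k{j-k}\Big)^{-1}=1-\frac kj .$$

**Step 2.** For $u\in[0,1)$, let $Y=K'+W_1+\dots+W_K$, where $K\sim\mathrm{Poisson}(u)$, $K'\sim\mathrm{Poisson}(\psi(u))$, and all variables are independent. We claim that

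$$\Pr[Y\ge j]\ge u/j\qquad\text{for all }j\ge1. \tag{8}$$

For $j=1$, the probability is $1-e^{-u-\psi(u)}=u$.

Let $j\ge2$. Given $K$ and $K'$, the probability is at least $\min\{1,K/j\}$ by (7). If $K=1$ and $K'\ge1$, it is at least $\frac1{j-1}=\frac1j+\frac1{j(j-1)}$. Thus

$$j\Pr[Y\ge j]\ge u-\mathbb E(K-j)_++\frac{ue^{-u}\Pr[K'\ge1]}{j-1}.$$

Now $\Pr[K'\ge1]=1-(1-u)e^u=\sum_{i\ge1}i\,u^{i+1}/(i+1)!$. Consequently,

$$j\Pr[Y\ge j]-u\ge e^{-u}\sum_{i\ge1}i\left(\frac{u^{i+2}}{(j-1)(i+1)!}-\frac{u^{i+j}}{(i+j)!}\right).$$

Every term is nonnegative, because $u^{i+j}\le u^{i+2}$ and $(i+j)!\ge(j-1)(i+1)!$. This proves (8).

**Step 3.** Put $\lambda=\min\{1,y(U)/d\}$ and $u=\lambda\rho$. Truncating batches at $D$ does not affect the event $X(U)\ge d$, so we ignore the truncation. The two Poisson counts that make up $X(U)$ have means

$$\rho\,y(U)\ge du\qquad\text{and}\qquad\psi(\rho)\,y(U)\ge d\lambda\,\psi(\rho)\ge d\,\psi(u).$$

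So $X(U)$ stochastically dominates a sum of $d$ independent copies of $Y$.

By (8), $Y$ dominates the variable that equals $W$ with probability $u$ and zero otherwise. Hence $X(U)$ dominates $W_1+\dots+W_J$, where $J\sim\mathrm{Binomial}(d,u)$ is independent of the $W_i$. Since $J\le d$, inequality (7) gives $\Pr[X(U)\ge d]\ge\mathbb E J/d=u$. ∎

Lemma 2 meets the budget only in expectation. The algorithm has to meet it always, also when some reluctances are comparable to $B$.

**Theorem 2.** *For all fixed $\alpha\ge1$ and $\varepsilon>0$, two-candidate ECS has a randomized polynomial-time $\big((1-\varepsilon)\rho_k(\alpha),\alpha\big)$-approximation, where $k=\min\{\delta,B\}$. The scores and the budget are part of the input and may be written in binary.*

*Proof.* Let $\rho=\rho_k(\alpha)$ and assume $\varepsilon\le1/10$. We prove the ratio $(1-7\varepsilon)\rho$, which suffices after rescaling $\varepsilon$. Real parameters and random variables are computed to polynomially many bits, and we ignore the resulting negligible error.

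Voters with $d_v>B$ do not contribute to $\mathrm{OPT}$. We drop them from $f$, while keeping them in the network. We may assume that some voter remains in $f$. Then $\mathrm{OPT}\ge1$, because she can be seeded directly. Let $x^*$ be an optimal campaign.

**Sampling.** There are at most $(\alpha B+1)^n$ campaigns with $|x|\le\alpha B$, and $1/\rho=O(\log(k+1))$. By Hoeffding's inequality, polynomially many sampled live graphs estimate $f$ on all these campaigns with expected maximum error at most $\varepsilon\rho/2$. From now on, $f$ and $\mathbb E_H$ refer to this sample. This costs at most $\varepsilon\rho\le\varepsilon\rho\,\mathrm{OPT}$ in the final guarantee.

Call a remaining voter *soft* if $d_v\le\varepsilon^3B$, and *firm* otherwise. Write $f=f_{\rm soft}+f_{\rm firm}$ accordingly.

**Soft voters.** By linear programming, find $y^*$ maximizing

$$L(y)=\mathbb E_H\sum_{v\text{ soft}}\min\{1,\,y(R_H(v))/d_v\}$$

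over real vectors $y\ge0$ with $|y|\le B$. Let $L^*=L(y^*)$. Since $f_{\rm soft}\le L$, we have $L^*\ge f_{\rm soft}(x^*)$.

To keep the running time polynomial, we group articles into packets of size $\kappa=\max\{1,\lfloor\varepsilon B/n\rfloor\}$. Note that $B/\kappa\le2n/\varepsilon$. Let $D$ be the maximum of $\lfloor d_v/\kappa\rfloor$ over soft voters, or zero if there are none. Then $D\le k$ and $\kappa D\le\varepsilon^3B$.

Draw $X$ from Lemma 2 with $y=(1-2\varepsilon)y^*/\kappa$, taking $X=0$ if $D=0$. Set

$$x_s=\kappa X_s+\kappa-1\qquad\text{for all }s\in V.$$

A soft voter $v$ is converted whenever $X(R_H(v))\ge\lfloor d_v/\kappa\rfloor$. Lemma 2, equation (1), and the bound $n(\kappa-1)\le\varepsilon B$ give

$$\mathbb E f_{\rm soft}(x)\ge(1-2\varepsilon)\rho L^*,\qquad \mathbb E|x|\le(1-\varepsilon)\alpha B,$$

$$\operatorname{Var}|x|\le\kappa^2\cdot3\rho\alpha D\cdot\frac B\kappa\le3\rho\alpha\varepsilon^3B^2 .$$

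If $|x|>\alpha B$, we replace $x$ by the empty campaign. To bound the loss, note that on this event $|x|-\mathbb E|x|\ge\varepsilon|x|$. Concavity of $L$, with $L(0)=0$, therefore gives

$$f_{\rm soft}(x)\le L(x)\le\frac{|x|}{B}L^*\le\frac{(|x|-\mathbb E|x|)^2}{\varepsilon^2\alpha B^2}\,L^* .$$

So the expected loss is at most $3\varepsilon\rho L^*$. We obtain a campaign $x'$ with $|x'|\le\alpha B$ and

$$\mathbb E f(x')\ge(1-5\varepsilon)\rho\,f_{\rm soft}(x^*). \tag{9}$$

**Firm voters.** Let $x''$ be the best campaign that puts all $B$ articles on one seed. Suppose this seed is chosen at random, being $s$ with probability at least $x^*_s/B$. A firm voter converted by $x^*$ in $H$ has $x^*(R_H(v))>\varepsilon^3B$. She is thus reached, and converted, with probability at least $\varepsilon^3$. Hence

$$f(x'')\ge\varepsilon^3f_{\rm firm}(x^*). \tag{10}$$

**Output.** If there is no firm voter, return $x'$. Otherwise $k>\varepsilon^3B$. Let $k_0=\lceil\exp(1+\alpha/\varepsilon^4)\rceil$.

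- If $k<k_0$, then $B$ is bounded by a constant, and we enumerate all campaigns with at most $B$ articles.
- If $k\ge k_0$, then $\rho\le\alpha/(h_k-1)\le\varepsilon^4$, and we return the better of $x'$ and $x''$.

In the last case, (9) and (10) show that the expected value is at least

$$(1-\varepsilon)\,\mathbb E f(x')+\varepsilon f(x'')\ge(1-6\varepsilon)\rho\,f(x^*).$$

Subtracting the sampling error completes the proof. ∎

**Corollary 1.** *Two-candidate ECS with arbitrary scores and budget has a randomized polynomial-time $\Omega(1/\log n)$-approximation.*

*Proof.* In the proof above, $D\le\varepsilon^3B/\kappa\le n$. The argument therefore also works with $k=\min\{\delta,B,\max\{n,k_0\}\}$. In the output step, $k<k_0$ still implies $\min\{\delta,B\}<k_0$, so $B$ is bounded whenever a firm voter exists. ∎

### 3.3 Seeding Complexity in Variants of the Model

#### 3.3.1 Equally Reluctant Voters

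The logarithmic loss comes from the variety of the reluctances and not from their size.

**Observation 2.** Suppose that there are two candidates and all supporters of $c_1$ have the same reluctance $\delta\le B$. Run the greedy algorithm of [6], counting only supporters of $c_1$. Up to sampling error, its ratio is at least $1/2$, and its guarantee tends to $1-1/e$ as $B/\delta\to\infty$.

*Proof.* The algorithm picks $t=\lfloor B/\delta\rfloor$ seeds, each sending $\delta$ articles. Let $x$ be the current campaign, $x^*$ an optimal one, and $\Delta_s$ the gain from adding seed $s$. A voter converted by $x^*$ receives at least $\delta$ of its articles, so $\sum_sx^*_s\Delta_s\ge\delta(\mathrm{OPT}-f(x))$. Each step therefore closes at least a fraction $\delta/B$ of the gap. The final ratio is at least $1-(1-\delta/B)^t\ge1-(\frac t{t+1})^t\ge\frac12$. ∎

#### 3.3.2 Other Objective Functions

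With any number of candidates, consider maximizing the expected number of votes gained by $c_0$. For a voter not supporting $c_0$, put $d_v=\max_i\pi_v(i)-\pi_v(0)$. Winning her vote takes at least $d_v$ articles, and $d_v$ articles in favor of $c_0$ suffice. The problem is again to maximize $f$, so Theorems 1 and 2 hold for this objective. For Theorem 1, every voter ranks the additional candidates last. We make no claim about the margin of victory with three or more candidates.

#### 3.3.3 Other Diffusion Models

Theorem 2 uses only that the sets $R_H(v)$ contain $v$, do not depend on the campaign, and can be sampled in polynomial time. It therefore also covers linear threshold dynamics in which each seed's message spreads separately.

## 4. Reoptimization Complexity

We consider the reoptimization problem of [6].

**Definition 3.** In the *ECS reoptimization problem*, we are given an ECS instance, an optimal solution, a pair $e=(u,w)$ of nodes, and a new probability for the edge $e$. The goal is to solve the modified instance.

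It is shown in [6] that this problem is inapproximable in general, using three candidates and $B<\delta$. In contrast, the barrier of Theorem 1 disappears.

**Theorem 3.** *For two candidates and all fixed $\delta$ and $\varepsilon\in(0,1)$, the ECS reoptimization problem has a randomized polynomial-time $(1-\varepsilon)$-approximation.*

*Proof.* If $B<2\delta^2/\varepsilon$, enumerate all campaigns and compare them by sampling. Otherwise, let $\beta=1-\delta^2/B$, and let $f$ and $f'$ be the objectives before and after the change. We use two facts.

First, $f(x)=f'(x)$ whenever $x_w\ge\delta$. To see this, couple the two live graphs so that they differ at most in $e$. The nodes reachable from $w$ are the same in both, and all supporters of $c_1$ among them are converted. No path to any other node uses $e$.

Second, take a campaign with $B+\delta$ articles and delete $\delta$ of them uniformly at random. A converted voter stays converted if a fixed set of at most $\delta$ articles survives. By a union bound, this has probability at least $\beta$. So the deletion preserves, in expectation, at least a fraction $\beta$ of either objective.

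Let $x$ be the given optimum, written as a campaign, and let $z$ be optimal for $f'$. Pad both to exactly $B$ articles. Let $x^+$ and $z^+$ result from adding $\delta$ articles at $w$. The optimality of $x$ and the two facts give

$$f'(x^+)=f(x^+)\ge f(x)\ge\beta f(z^+)=\beta f'(z^+)\ge\beta f'(z).$$

We return $x^+$ with $\delta$ random articles deleted. Its expected value is at least $\beta^2f'(z)\ge(1-\varepsilon)f'(z)$. ∎

## 5. Conclusions and Future Work

With two candidates, reluctance gives little computational protection. Even if some voters need a hundred articles, a polynomial-time manipulator obtains more than 18% of the optimal gain in expectation. Assuming SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, equation (1) gives the best ratio for every fixed maximum reluctance and every fixed budget factor $\alpha\ge1$.

We do not know whether Theorem 1 holds without SSEH for $\delta\ge2$. The threshold is also open for undirected networks, and for electorates whose reluctances lie in a prescribed subset of $\{1,\dots,\delta\}$.

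## Appendix A. Omitted Proofs

We use two published results. In this appendix, $p$ denotes the exponent of a norm.

Let $\Gamma_t(m)$ be the probability that two standard Gaussians with correlation $t$ both lie in the upper tail of measure $m$.

**Fact A ([16, Theorem 3.5]).** *Assume SSEH. For every sufficiently small $\xi>0$, every $q\in\mathbb N$, and every $\gamma>0$, it is $\mathsf{NP}$-hard to distinguish the following cases for a weighted graph:*

- ***Yes:*** *the vertices can be partitioned into $S_1,\dots,S_q$ with $\mu(S_i)=1/q$ and $\Phi(S_i)\le\xi+o(\xi)\le2\xi$;*
- ***No:*** *every set $S$ satisfies $\langle1_S,A1_S\rangle\le\Gamma_{1-\xi/2}(\mu(S))+\gamma$.*

Gaussian hypercontractivity gives $\Gamma_t(m)\le m^{2/(1+t)}$ (see [14]). In the No case we therefore have

$$\langle1_S,A1_S\rangle\le\mu(S)^{1+\xi/4}+\gamma\qquad\text{for all }S. \tag{11}$$

**Fact B ([17, Theorem 1], commutative case).** *For $1<p\le2$ and every real function $g\in L_p$ on a probability space,*

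$$\|g\|_p^2\ge(\mathbb E g)^2+(p-1)\|g-\mathbb E g\|_p^2 .$$

We first turn (11) into an inequality that passes to product graphs. The argument follows the classical idea that hyperboundedness and a spectral gap together give hypercontractivity [12].

**Lemma 3.** *For every $\xi\in(0,1/2)$ there is $p\in(1,2)$ such that, for every $\tau\in(0,1)$, the following holds for some $\gamma>0$. If $A$ satisfies (11), then the operator $Kg=(1-\xi)Ag+\xi\,\mathbb E g$ satisfies $\|Kg\|_2\le\|g\|_p+\tau$ for all $[0,1]$-valued $g$.*

*Proof.* **Indicators.** Let $b=\xi/(8+\xi)$, so that $(1-b)(1+\xi/4)=1+b$. For a set $S$ of measure $m>0$, let $U=\{A1_S>m^b\}$. Markov's inequality gives $\mu(U\cup S)\le2m^{1-b}$. Applying (11) to $U\cup S$,

$$\|A1_S\|_2^2\le m^{1+b}+\langle1_U,A1_S\rangle\le5m^{1+b}+\gamma. \tag{12}$$

**Parameters.** Choose an integer $i_0\ge0$ with $6\sum_{i\ge i_0}2^{-ib/4}\le\xi/4$. Then choose $p<2$ so close to $2$ that

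$$\frac{p(1+b)}2\ge1+\frac b4,\qquad 2^{i_0(2-p)/2}\le1+\frac\xi4,\qquad p-1\ge(1-\xi^2)^2 .$$

These choices depend only on $\xi$. Given $\tau$, set $\sqrt\gamma=\xi\tau^2/8$.

**Bounded functions.** Suppose $\|\varphi\|_p=1$ and $|\varphi|\le\tau^{-2}$. Let $\varphi_0=|\varphi|\cdot1_{\{|\varphi|\le2^{i_0}\}}$. Then $\|\varphi_0\|_2\le2^{i_0(2-p)/2}\le1+\xi/4$.

For $i\ge i_0$, let $E_i=\{2^i<|\varphi|\le2^{i+1}\}$. We have $\mu(E_i)\le2^{-ip}$, and $E_i$ is empty unless $2^i<\tau^{-2}$. Since $|\varphi|\le\varphi_0+\sum_{i\ge i_0}2^{i+1}1_{E_i}$, inequality (12) yields

$$\|A\varphi\|_2\le1+\frac\xi4+\sum_{i\ge i_0,\;2^i<\tau^{-2}}2^{i+1}\Big(3\cdot2^{-i(1+b/4)}+\sqrt\gamma\Big)\le1+\frac\xi2+\frac{4\sqrt\gamma}{\tau^2}=1+\xi. \tag{13}$$

**Conclusion.** Let $g$ be $[0,1]$-valued and put $\bar g=g-\mathbb E g$. Then

$$\|Kg\|_2^2=(\mathbb E g)^2+(1-\xi)^2\|A\bar g\|_2^2 .$$

If $\|\bar g\|_p<\tau^2$, then $\|\bar g\|_2^2\le\|\bar g\|_1<\tau^2$, so $\|Kg\|_2\le\mathbb E g+\tau\le\|g\|_p+\tau$.

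Otherwise, apply (13) to $\varphi=\bar g/\|\bar g\|_p$. By the choice of $p$ and Fact B,

$$\|Kg\|_2^2\le(\mathbb E g)^2+(1-\xi^2)^2\|\bar g\|_p^2\le\|g\|_p^2 . \qquad ∎$$

The next proof uses a hidden partition to single out one coordinate of a tuple, a device that goes back to [15]. A similar symmetry is present inside the construction of [16], but we need only the statement of Fact A.

*Proof of Lemma 1.* Choose the constants in this order:

1. $\xi\le\eta/12$, small enough for Fact A, and then $p$ from Lemma 3.
2. $r$ with $(a/r)^{1/2+1/p}\le\eta/(2r)$, which is possible because $1/2+1/p>1$.
3. $\tau=\eta/(2r^2)$, and then $\gamma$ from Lemma 3.
4. $q\ge2r^2/\eta$.

Given a graph from Fact A, let $\Omega$ be the set of $r$-tuples of its vertices. Put $\nu=\mu^{\otimes r}$ and $T=K^{\otimes r}$. Let $\sigma_i$ exchange coordinates $1$ and $i$. The construction takes polynomial time.

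**(Yes.)** Give color $i$ to the vertices of $S_i$. Let $P$ be the set of tuples whose first coordinate has a strictly smaller color than all the others. The sets $\sigma_i^{-1}(P)$ are pairwise disjoint.

Let $(\omega,\omega')$ be a stationary step of $T$. With probability at least $1-r^2/q$, neither tuple repeats a color. Let $i$ and $i'$ be the first positions of minimum color in $\omega$ and $\omega'$, respectively.

Given the colors of $\omega$, its coordinate $i$ is distributed as $\mu$ restricted to one color class. It therefore changes color with probability at most $2\xi+\xi=3\xi$. By reversibility, the same holds for coordinate $i'$. If neither changes color, then

$$\mathrm{col}(\omega_i)\le\mathrm{col}(\omega_{i'})=\mathrm{col}(\omega'_{i'})\le\mathrm{col}(\omega'_i)=\mathrm{col}(\omega_i),$$

which forces $i=i'$ when no color is repeated.

So, with probability at least $1-r^2/q-6\xi\ge1-\eta$, the two tuples have unique minima at the same position. By symmetry, all $r$ positions are equally likely. Hence $\langle1_P,T1_P\rangle\ge(1-\eta)/r$.

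**(No.)** We use the standard two-function induction [14], keeping track of the error. We claim that all $[0,1]$-valued functions $g,g'$ on $j$-tuples satisfy

$$\langle g',K^{\otimes j}g\rangle\le\|g'\|_2\,\|g\|_p+j\tau. \tag{14}$$

For $j=1$, this follows from Lemma 3 and the Cauchy–Schwarz inequality. For $j>1$, condition on the first coordinates $u'$ and $u$ of the two tuples. By induction, the conditional expectation is at most $\|g'(u',\cdot)\|_2\,\|g(u,\cdot)\|_p+(j-1)\tau$. These two norms are $[0,1]$-valued functions of $u'$ and $u$. Applying the case $j=1$ to them proves (14).

Now let $g:\Omega\to[0,1]$ have mean at most $a/r$. The function $Tg$ is $[0,1]$-valued and has the same mean. Taking $g'=Tg$ and $j=r$ in (14),

$$\|Tg\|_2^2\le(a/r)^{1/2+1/p}+r\tau\le\eta/r . \qquad ∎$$
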